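# The Worst-Case Cost of Timescale Separation Is Doubly Exponential in the Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timescale separation reduces an interconnection to subsystems that can be studied one at a time. We determine what this reduction costs when it is applied through $N$ layers. We consider fixed-point iterations of arbitrary dimension whose reduced operators are $c$-contractions and whose couplings are $L$-Lipschitz, with $\kappa=L/(1-c)>1$. In the maximum norm, the ratio between the gains of layers $i$ and $i+1$ must be of order $\kappa^{2^i}$ in the worst case, and this order suffices. The best guaranteed time constant is therefore $\kappa^{2^N+O(N)}$. It is doubly exponential in the Euclidean norm as well. No linear time-invariant controller that converges on the whole class from every initial state avoids a doubly exponential bound. The counterexamples have dimension exponential in $N$. In contrast, a periodic on-off schedule achieves $2^{N^2/2+O(N)}$, matching a query lower bound for all randomized algorithms, and random activations achieve $2^{O(N^2)}$ almost surely. As an application, we construct quadratic sequential zero-sum games on which gradient descent-ascent is doubly exponentially slow, or fails, for every choice of constant step sizes.

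## I. Introduction

Layered schemes in control, optimization, and learning often take the form
$$
x^i_{t+1}=x^i_t+\delta_i\,\mathcal S_i(x^1_t,\dots,x^N_t),\qquad i=1,\dots,N, \tag{1}
$$
with states $x^i_t\in\mathbb R^{n_i}$ and gains $1\ge\delta_1\ge\dots\ge\delta_N>0$. Layer $1$ is the fastest. Each layer is designed through its *reduced system*, in which the faster layers have settled and the slower ones are frozen. Singular perturbation theory transfers stability from the reduced systems to the interconnection once the ratios $\delta_i/\delta_{i+1}$ are large enough [2], [3]. For linear iterations, this principle goes back to Fisher and Fuller [4]. The size of these ratios matters, because their product sets the speed of the whole scheme.

For two layers, Carnevale, Bastianello, Schenato, Notarstefano, and Carli [1] derive an explicit sufficient ratio from contraction and Lipschitz constants. They propose their result as a compositional principle. We ask what happens when that principle is composed many times. How much separation is really needed, and can the same operators be used more efficiently?

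We answer both questions for contractive reduced operators, in the worst case over all dimensions. Let $c$ be the contraction factor, let $L$ be the coupling constant, and suppose that $\kappa=L/(1-c)>1$.

First, we prove a squaring law. In the maximum norm, a ratio $\delta_i/\delta_{i+1}$ of order $\kappa^{2^i}$ is sufficient, and a single linear system makes it necessary. Each ratio is thus about the square of the previous one, and no fixed ratio works at all depths.

Second, we show that a doubly exponential bound holds for every linear time-invariant controller that must handle the whole class. The controller may be centralized and of any order. Momentum, filtering, and derivative action therefore do not remove the obstruction.

Third, we show that switching the layers on and off does remove it. A periodic schedule has time constant at most $2^{N^2/2+O(N)}$. In the maximum norm, its number of evaluations is optimal among all randomized algorithms, up to a factor independent of $N$. Random switching also avoids the double exponential almost surely, although convergence in mean still requires the squaring law.

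The closest earlier result is [1, Thm. 1]. For fixed $c$, it gives the sufficient order $\kappa^2$ when $N=2$, and our sufficient condition extends its comparison argument. A necessary ratio for two-player gradient descent-ascent appears in [5]. Recent work on nonexpansive slow operators [6], [7] also concerns two layers. The multilayer results in [8] assume regular equilibrium maps, and those in [9] use their derivatives. Query lower bounds for a single contraction are given in [10], [11], and [12] composes solvers for globally nonexpansive maps. We know of no earlier doubly exponential lower bound on timescale separation.

Our proofs borrow the conformal-map treatment of gain margins [13], the hidden-chain method for oracle lower bounds [14], [15], and the use of small moments for almost sure stability [16]. That periodic controllers can outperform time-invariant ones is known from robust control [17].

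Section II states the assumptions. Sections III and IV treat time-invariant and scheduled updates, Section V treats random updates, and Section VI gives the application. Section VII concludes. The theorems are proved in the Appendix.

*Notation.* The symbol $\|\cdot\|$ denotes either the Euclidean norm on all spaces or the maximum norm on all spaces. Results hold for both unless stated otherwise. We write $x^{>i}=(x^{i+1},\dots,x^N)$ and define $x^{\ge i}$ similarly. The letter $C$ denotes constants that depend only on $c$ and $L$, as do the constants in $O(\cdot)$. The imaginary unit is $\iota$.

## II. Technical Assumptions and Problem Formulation

Fix $N\ge2$, $c\in(0,1)$, and $L>0$, and let $\mathcal T_i(x):=x^i+\mathcal S_i(x)$. The first assumption bounds the influence of the other layers on layer $i$.

**Assumption 1 (Lipschitz coupling).** For every $i$, we have $\|\mathcal T_i(x)-\mathcal T_i(y)\|\le L\|x-y\|$ whenever $x^i=y^i$. □

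The reduced operators are defined recursively, starting from $\Pi_0(x):=x$.

**Assumption 2 (Contractive reduced operators).** For $i=1,\dots,N$ and every $x^{>i}$, the reduced operator
$$
x^i\mapsto \mathcal R_i(x^{\ge i}):=\mathcal T_i\big(\Pi_{i-1}(x^{\ge i})\big)
$$
is a $c$-contraction. We denote its fixed point by $h_i(x^{>i})$ and set $\Pi_i(x^{>i}):=\Pi_{i-1}(h_i(x^{>i}),x^{>i})$. □

By induction, $\Pi_i(x^{>i})$ is the unique state with slow part $x^{>i}$ at which layers $1,\dots,i$ are in equilibrium. In particular, $x_\star:=\Pi_N$ is the unique zero of $\mathcal S$.

We call a system satisfying both assumptions a *hierarchy*, and we denote the class of hierarchies by $\mathcal H_N(c,L)$. This class is closed under direct sums. Throughout, we assume $L>1-c$ and set
$$
\mu:=1-c,\qquad \kappa:=L/\mu>1,\qquad \bar\kappa:=\|(1,\kappa)\|,\qquad \ell_i:=\bar\kappa^{2^{i-1}}.
$$
Thus $\bar\kappa=\kappa$ in the maximum norm and $\bar\kappa=\sqrt{1+\kappa^2}$ in the Euclidean norm.

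For a scheme applied to a hierarchy, let $\rho$ be the supremum of $\limsup_t\|x_t-x_\star\|^{1/t}$ over all initial states. The *time constant* is $\tau:=1/(1-\rho)$ if $\rho<1$, and $\tau:=\infty$ otherwise. We seek the smallest time constant that can be guaranteed on $\mathcal H_N(c,L)$.

All our upper bounds use the errors
$$
e_i(x):=\|x^i-h_i(x^{>i})\|,\qquad E_i(x):=\sum_{j\le i}\ell_je_j(x),\qquad E_0:=0 .
$$

**Lemma 1 (One-step comparison).** Every hierarchy satisfies $\kappa\|x-x_\star\|\le E_N(x)$. If $x_+^i=x^i+b_i\mathcal S_i(x)$ with $b\in[0,1]^N$, then
$$
e_i(x_+)\le(1-\mu b_i)e_i+\mu b_iE_{i-1}+\ell_i\sum_{j>i}b_j\,(2e_j+E_{j-1}), \tag{2}
$$
where the right-hand side is evaluated at $x$. □

Appendix A contains the proof.

## III. Deterministic Framework: Time-Invariant Case

We begin with constant gains, ordered as in (1).

**Theorem 1 (Squaring law).**

(i) Suppose that
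$$
\delta_i/\delta_{i+1}\ge \frac{60}{\mu}\,\bar\kappa^{2^i},\qquad i=1,\dots,N-1. \tag{3}
$$
Then (1) has time constant $\tau\le4/(\mu\delta_N)$ on every hierarchy in $\mathcal H_N(c,L)$. Taking $\delta_1=1$ and equality in (3) gives $\tau\le C^N\bar\kappa^{2^N}$.

(ii) There is a linear hierarchy in $\mathcal H_N(c,L)$, of dimension less than $2^{N+1}$ and with $\|\mathcal T\|\le c+L$, that has the following property. If (1) converges to $x_\star$ from every initial state, then
$$
\delta_i/\delta_{i+1}\ge C^{-1}\kappa^{2^i},\qquad i=1,\dots,N-1, \tag{4}
$$
and $\tau\ge C^{-N}\kappa^{2^N}$. □

Appendix B contains the proof. We describe the two building blocks here, since they explain the result and are used again later.

The *amplifier* $\mathsf A_i$ has an input $a_0$ and scalar states, or *nodes*, $a_1,\dots,a_{2^i-1}$, with
$$
\mathcal T_{a_j}=ca_j+La_{j-1}.
$$
The nodes are assigned to layers by the classical ruler sequence $1,2,1,3,1,2,1,\dots$. Equivalently, $\mathsf A_i$ consists of a copy of $\mathsf A_{i-1}$, one node of layer $i$, and another copy of $\mathsf A_{i-1}$. Its output is $a_{2^i-1}$, so the empty amplifier $\mathsf A_0$ returns its input.

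The static gain of $\mathsf A_i$ is $\kappa^{2^i-1}$. However, any two nodes of the same layer are separated by a slower node, which is frozen in the reduced system. The large gain therefore affects no reduced contraction factor.

The *loop* $\mathsf L_i$ has a node $y$ in layer $i+1$, which feeds a copy of $\mathsf A_{i-1}$ with output $a$. Two nodes $u_1,u_2$ in layer $i$ read $a$. The signal $(u_1-u_2)/2$ feeds a second copy of $\mathsf A_{i-1}$ with output $b$. The remaining operators are
$$
\mathcal T_{u_1}=\tfrac L2a,\qquad \mathcal T_{u_2}=cu_2+\tfrac{\mu L}2a,\qquad \mathcal T_y=Lb. \tag{5}
$$
The nodes $u_1$ and $u_2$ have the same equilibrium but approach it at different speeds. Their difference vanishes in the reduced system of $y$. While $y$ moves, the difference is nonzero and returns to $y$ greatly amplified.

**Remark 1 (Role of sensitivity and dimension).** The proof of Theorem 1(i) gives the sufficient ratio $60\ell_i^2/\mu$ for any numbers $\ell_i\ge\max\{1,\kappa\operatorname{Lip}(\Pi_{i-1})\}$. A fixed ratio therefore suffices when these Lipschitz constants are bounded independently of $i$.

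For a linear Euclidean hierarchy of dimension $n$ with $\|\mathcal T\|\le C$, the leading block submatrices of $\mathcal S$ have determinants of modulus at least $\mu^n$. Hence one may take $\ell_i=e^{O(n)}$, which gives $\tau\le e^{O(Nn)}$. Such an example must thus have exponential dimension to be doubly exponentially slow. □

A designer may try to improve on (1) by adding dynamics. Consider an arbitrary linear time-invariant controller
$$
\xi_{t+1}=F\xi_t+G\,\mathcal T(x_t),\qquad x_t=H\xi_t, \tag{6}
$$
with real matrices and a state $\xi_t$ of any finite dimension. This form covers unordered gains, matrix gains, momentum, and communication between all layers. Its time constant is taken over all initial states $\xi_0$.

**Theorem 2 (Barrier for linear time-invariant controllers).** Fix dimensions $n_i\ge2^{N+1}$. Suppose that a controller (6) has time constant at most $\tau$ on every hierarchy in $\mathcal H_N(c,L)$ with these dimensions. Then
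$$
\tau\ge C^{-1}\kappa^{2^{N-2}}. \qquad\square
$$

Appendix C contains the proof. The counterexample is now nonlinear and depends on the controller. It converts slow motion into a rapid signal that the controller fails to track. The tracking error is rectified and amplified, and it then sustains the slow motion.

## IV. Deterministic Framework: Scheduled Case

We next let the gains switch between $0$ and $1$. A *round of layer $1$* is the update $x^1\leftarrow\mathcal T_1(x)$. A *round of layer $i+1$* consists of $m_i$ rounds of layer $i$, followed by $x^{i+1}\leftarrow\mathcal T_{i+1}(x)$. The schedule repeats rounds of layer $N$, and each single-layer update counts as one iteration.

With $c_i:=c^{1-2^{-i}}$, we choose $m_i$ as the least positive integer such that
$$
c_i^{m_i}\le\frac{c^2(c_{i+1}-c)}{18(i+1)^2\ell_{i+1}}. \tag{7}
$$
For $a>1$, define
$$
Q_N(a):=\Big(\frac{\log a}{\log(1/c)}\Big)^{N-1}2^{N(N-1)/2}.
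$$
We call $x$ an *$\varepsilon$-solution* if $\|x-x_\star\|\le\varepsilon\|\mathcal S(x_0)\|$, where $x_0$ is the initial state.

**Theorem 3 (Scheduling and its optimality).** Let $0<\varepsilon\le c/4$.

(i) On every hierarchy in $\mathcal H_N(c,L)$, the schedule has time constant at most $CQ_N(\bar\kappa)$. It returns an $\varepsilon$-solution within
$$
CQ_N(\bar\kappa)\big(2^N+\log(1/\varepsilon)\big)
$$
iterations.

(ii) Consider a randomized algorithm that accesses a hierarchy only by evaluating the full map $\mathcal S$ at points of its choice. Suppose that it returns an $\varepsilon$-solution with probability at least $1/2$ on every hierarchy in $\mathcal H_N(c,L)$, in every dimension. Then its worst-case number of evaluations is at least
$$
C^{-1}Q_N(\kappa)\big(2^N+\log(1/\varepsilon)\big). \qquad\square
$$

Appendix D contains the proof. In the maximum norm, the two bounds differ by a factor independent of $N$ and $\varepsilon$. In the Euclidean norm, they differ by at most $2^{O(N)}$.

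**Remark 2 (Source of the improvement).** To offset a gain $\Gamma$, a continuously moving layer must slow down by a factor of order $\Gamma$. A layer that pauses needs to wait only about $\log\Gamma$ rounds. The product of the numbers $\kappa^{2^i}$ is thereby replaced by the product of their logarithms. □

## V. Stochastic Scenario

A similar improvement is available without counters. We use $\delta_i$ as an activation probability:
$$
x^i_{t+1}=x^i_t+b^i_t\,\mathcal S_i(x_t),\qquad \mathbb P(b_t^i=1)=\delta_i. \tag{8}
$$
The vectors $b_t\in\{0,1\}^N$ are i.i.d., their components may be dependent, and $x_0$ is deterministic. As before, $\delta_1\ge\dots\ge\delta_N>0$.

**Theorem 4 (Random activations).**

(i) Suppose that $\delta_i/\delta_{i+1}\ge60\,\bar\kappa^2\,8^N/\mu^3$ for all $i<N$. Then, for every hierarchy in $\mathcal H_N(c,L)$ and every $x_0$,
$$
\limsup_{t\to\infty}\|x_t-x_\star\|^{1/t}\le e^{-\mu\delta_N/4}\qquad\text{almost surely}.
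$$
These conditions allow $1/\delta_N=2^{3N^2+O(N)}$.

(ii) On the hierarchy of Theorem 1(ii), convergence $\mathbb E\|x_t-x_\star\|\to0$ from every initial state requires (4). □

Appendix E contains the proof. The stochastic results of [1] deduce almost sure convergence from convergence in mean. Theorem 4 shows that any analysis along this route is doubly exponentially conservative on $\mathcal H_N(c,L)$.

## VI. Application to Sequential Zero-Sum Games

In this section the norm is Euclidean. Consider a game with $2K$ alternating moves,
$$
\max_{x^{2K}}\ \min_{x^{2K-1}}\cdots\max_{x^2}\ \min_{x^1}\ f(x),
$$
and multi-timescale gradient descent-ascent,
$$
x^i_{t+1}=x^i_t+\delta_i(-1)^i\nabla_if(x_t). \tag{9}
$$
The *reduced objective* of move $i$ is obtained by optimizing out $x^1,\dots,x^{i-1}$.

**Proposition 1.** For every $K\ge2$, there is a quadratic $f$ in at most $2^{K+2}$ variables, with $\|\nabla^2f\|\le2$, that has the following properties.

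(i) Each reduced objective is strongly convex in its own variable for a minimizing move, and strongly concave for a maximizing move. The corresponding Hessian eigenvalues have modulus $1/2$ or $1$.

(ii) For all positive step sizes, ordered or not, (9) has time constant $\tau\ge2^{2^{K-1}-K-8}$.

(iii) The schedule of Section IV, applied to unit gradient steps, has time constant $2^{O(K^2)}$.

*Proof.* Take $c=1/2$ and $L=1$, so that $\kappa=2$. Consider $\mathsf L_{K-1}$, and add to each of its $K$ layers an isolated node whose operator is zero. Let $M=I-\mathcal T$. This matrix has size $n\le2^{K+1}$. By Appendix B, $\|M\|\le2$, and the linear part of $x^i-\mathcal R_i$ in $x^i$ is a diagonal matrix $P_i$ with entries in $\{1/2,1\}$. Define
$$
f(p,q)=\tfrac12(p-q)^\top M(p+q),\qquad x^{2i-1}=p^i,\quad x^{2i}=q^i .
$$
In the orthogonal coordinates $\alpha=(p+q)/\sqrt2$ and $\beta=(p-q)/\sqrt2$, we have $f=\beta^\top M\alpha$. Hence $\|\nabla^2f\|\le2$.

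Eliminating the first $i-1$ pairs of moves replaces $M$ by its Schur complement, whose leading block is $P_i$. The quadratic part in $(p^i,q^i)$ is then $\frac12(p^i)^\top P_ip^i-\frac12(q^i)^\top P_iq^i$. This proves (i). It also places the unit gradient steps in $\mathcal H_{2K}(1/2,2)$, so Theorem 3 gives (iii).

For (ii), assume $\tau<\infty$ and write (9) as $x_{t+1}=(I-B)x_t$. Every eigenvalue of $B$ has modulus at least $1/\tau$, so $|\operatorname{tr}B^{-1}|\le2n\tau$. The isolated nodes give $1/\tau\le\delta_i<2$. The diagonal entries of $(\nabla^2f)^{-1}$ at $p_\nu$ and $q_\nu$ are $(M^{-1})_{\nu\nu}$ and $-(M^{-1})_{\nu\nu}$. Therefore
$$
\operatorname{tr}B^{-1}=\sum_\nu(M^{-1})_{\nu\nu}\,\sigma_\nu,
$$
where $\sigma_\nu=\delta_{2i-1}^{-1}+\delta_{2i}^{-1}\in[1,2\tau]$ for a node $\nu$ in layer $i$.

Let $\Gamma=2^{2^{K-1}}/16$. Solving the equilibrium equations with a unit forcing at one node gives $(M^{-1})_{u_1u_1}=1+\Gamma$ and $(M^{-1})_{u_2u_2}=2-2\Gamma$. Forcing any other node leaves $u_1=u_2$, so its diagonal entry is $1$ or $2$. Since $\sigma_{u_1}=\sigma_{u_2}$, we obtain $\operatorname{tr}B^{-1}\le4n\tau-\Gamma$. Hence $\Gamma\le6n\tau$, which proves (ii). ∎

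## VII. Conclusions

When $L>1-c$, composing timescale separation through $N$ contractive layers has a doubly exponential worst-case cost. Linear time-invariant compensation cannot avoid this growth. Periodic or random switching reduces the cost to $2^{O(N^2)}$, and the periodic schedule is optimal up to a constant in the maximum norm. The lower bounds use dimensions that grow with $N$. The sharp law for layers of bounded dimension is not determined here.

## Appendix

### A. Proof of Lemma 1

Let $a_i=\kappa\operatorname{Lip}(\Pi_{i-1})$, so that $a_1=\kappa$. By Assumption 1, $\mathcal R_i$ is $\mu a_i$-Lipschitz in $x^{>i}$. Since it is a $c$-contraction in $x^i$, its fixed point $h_i$ is $a_i$-Lipschitz. The definition of $\Pi_i$ then gives $a_{i+1}\le a_i\|(1,a_i)\|$. In either norm, this implies $\|(1,a_{i+1})\|\le\|(1,a_i)\|^2$. Hence $a_i\le\ell_i$.

It follows that $\|\Pi_{j-1}(x^{\ge j})-\Pi_j(x^{>j})\|\le\ell_je_j/\kappa$. Summing gives $\kappa\|x-\Pi_i(x^{>i})\|\le E_i$, and the case $i=N$ is the first claim. Comparing $\mathcal T_i(x)$ with $\mathcal R_i(x^{\ge i})$ now yields
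$$
\|\mathcal T_i(x)-h_i(x^{>i})\|\le ce_i+\mu E_{i-1},\qquad \|\mathcal S_i(x)\|\le2e_i+E_{i-1}. \tag{10}
$$
Finally,
$$
e_i(x_+)\le(1-b_i)e_i+b_i\|\mathcal T_i(x)-h_i(x^{>i})\|+\ell_i\sum_{j>i}b_j\|\mathcal S_j(x)\|.
$$
Substituting (10) proves (2). ∎

### B. Proof of Theorem 1

We isolate the comparison argument, since it is needed again in Appendix E.

**Lemma 2.** Let $\mu\in(0,1)$ and $\ell_i\ge1$ be arbitrary. Suppose that $\delta_1\le1$ and $\delta_i/\delta_{i+1}\ge60\ell_i^2/\mu$. Set $w_1=1$ and $w_{i+1}=3\ell_iw_i$. If $0\le e_i\le Rw_i$ for all $i$, then the right-hand side of (2), with $b=\delta$, is at most $(1-\mu\delta_N/4)Rw_i$.

*Proof.* By homogeneity, take $R=1$. Induction gives $\sum_{j<i}\ell_jw_j\le w_i/2$. The right-hand side is therefore at most
$$
(1-\mu\delta_i/2)w_i+\tfrac52\ell_i\sum_{j>i}\delta_jw_j .
$$
We have $\delta_{j+1}w_{j+1}\le\mu\delta_jw_j/(20\ell_j)$, so the last sum is at most $\mu\delta_iw_i/(10\ell_i)$. The total is at most $(1-\mu\delta_i/4)w_i$. ∎

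Lemmas 1 and 2 prove part (i), because $\ell_i^2=\bar\kappa^{2^i}$.

For part (ii), take the direct sum of $\mathsf L_1,\dots,\mathsf L_{N-1}$ and one isolated node of layer $N$ whose operator is zero. The loop $\mathsf L_i$ has $2^i+1$ nodes, so the dimension is less than $2^{N+1}$.

*Verification of the assumptions.* The diagonal entries of $\mathcal T$ are $0$ or $c$. Its off-diagonal part has absolute row and column sums at most $L$, and hence norm at most $L$ in both norms. This gives Assumption 1 and $\|\mathcal T\|\le c+L$.

In $\mathsf L_i$, every directed path of off-diagonal entries from layer $j\le i$ back to layer $j$ meets a slower node. Thus $\mathcal R_j$ is diagonal in $x^j$, with entries $0$ or $c$. Once layers $1,\dots,i$ have settled, $u_1=u_2$, so the reduced operator of $y$ is zero. Assumption 2 follows.

*Necessary ratios.* Consider solutions on $\mathsf L_i$ that are proportional to $(1+s)^t$, with $s>0$. An amplifier node in layer $j$ multiplies its input by $\kappa/(1+s/(\mu\delta_j))$. The gain around the loop is therefore
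$$
\Phi_i(s)=\frac{\mu^2\kappa^{2^i}}{4(1+s/\delta_{i+1})}\left[\frac1{1+s/\delta_i}-\frac1{1+s/(\mu\delta_i)}\right]\prod_{j<i}\Big(1+\frac s{\mu\delta_j}\Big)^{-2^{i-j}}.
$$
A root of $\Phi_i(s)=1$ gives a diverging trajectory. Since $\Phi_i(s)\to0$ as $s\to\infty$, convergence requires $\Phi_i(s)<1$ for all $s>0$.

Put $r_i=\delta_i/\delta_{i+1}\ge1$ and $\Sigma_i=\sum_{j<i}2^{i-j}\delta_i/\delta_j$. Choose $s=\theta\mu\delta_i$ with $\theta=1/(1+\Sigma_i)$. The bracket is at least $\theta c/4$, the product is at least $e^{-1}$, and $1+s/\delta_{i+1}\le2r_i$. Consequently,
$$
r_i\ge\frac{c\mu^2}{32e}\,\frac{\kappa^{2^i}}{1+\Sigma_i}. \tag{11}
$$

The ordering of the gains gives $1+\Sigma_i\le2^i$. By (11), there is thus $i_0=i_0(c,L)$ such that $r_i\ge4$ for all $i\ge i_0$. The identity $\Sigma_{i+1}=2(1+\Sigma_i)/r_i$ then shows that $\Sigma_i\le2^{i_0}$ for every $i$. Now (11) gives (4).

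The isolated node converges with factor $1-\delta_N$. Hence $\tau\ge1/\delta_N\ge\prod_ir_i\ge C^{-N}\kappa^{2^N}$. ∎

### C. Proof of Theorem 2

After adjusting $C$, we may assume $N\ge3$ and $2\le\tau<\infty$. Put $\rho=1-1/\tau$.

*Step 1: Two constraints on the controller.* Discard the unobservable states of (6). The hierarchy $\mathcal T\equiv0$ then shows that $F$ has spectral radius at most $\rho$. Thus
$$
W(\zeta)=H(\zeta I-F)^{-1}G
$$
is holomorphic for $|\zeta|>\rho$ and vanishes at infinity. Constant maps $\mathcal T$ show that $W(1)=I$.

Let $v,w$ be real vectors supported in the same layer, where $v$ has norm one and $w$ has dual norm one. Set $g=w^\top Wv$. For real $|\gamma|\le c$, the map $\mathcal T(x)=\gamma vw^\top x$ is a hierarchy. If $\gamma g(\zeta)=1$ for some $|\zeta|>\rho$, then $x_t=\operatorname{Re}(\zeta^tW(\zeta)v)$ is a trajectory with $w^\top x_t=\operatorname{Re}(\zeta^t)/\gamma$. This contradicts the assumed rate.

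Hence $cg$ avoids the rays $(-\infty,-1]$ and $[1,\infty)$. The map $J(z)=2z/(1+z^2)$ sends the unit disc conformally onto the complement of these rays. Therefore $\varphi=J^{-1}(cg)$ is holomorphic, has modulus less than one, and vanishes at infinity.

Let $z_0=J^{-1}(c)\in(0,1)$, $P=\lceil K\tau\rceil$, and $\zeta_1=e^{2\pi\iota/P}$. The constant $K\ge2$ will be large and depend only on $c$. The Schwarz lemma on the disc $|\zeta-1|<1/\tau$ gives $|\varphi(\zeta_1)-\varphi(1)|\le4\pi/K$. Since $\varphi(1)\in[-z_0,z_0]$, a large $K$ ensures
$$
|g(\zeta_1)-g(1)|\le1/4. \tag{12}
$$

The coefficient of $\zeta^{-k}$ in $\varphi$ has modulus at most $\rho^k$. The mean of $\varphi$ over the $P$-th roots of unity thus has modulus at most $\rho^P/(1-\rho^P)$, which is at most $z_0/2$ for large $K$. Some $P$-th root $\zeta_2$ therefore satisfies $\operatorname{Re}\varphi(\zeta_2)\le z_0/2$. By continuity of $J^{-1}$ at $c$,
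$$
|g(\zeta_2)-1|\ge\eta, \tag{13}
$$
where $\eta>0$ depends only on $c$.

*Step 2: A periodic response.* Let $M=2^{N-1}-1$. We use the nodes $a_2,\dots,a_M$ of $\mathsf A_{N-1}$, a node $u$ in layer $1$ in place of $a_1$, and two nodes $y_1,y_2$ in layer $N$.

Assign to each node $\nu$ its own block of five coordinates in its layer. On that block we choose vectors $v_\nu,w_\nu$, normalized as above, with $w_\nu^\top v_\nu=1$. The *value* of the node is $w_\nu^\top x$. We can make $w_\nu$ annihilate any four prescribed real vectors, and then take $v_\nu$ to be a norming vector.

Choose $v_u,w_u$ first, and let $g$ and $\zeta_2$ be as in (13) for this pair. Next choose $w_{y_1},w_{y_2}$ to annihilate the real and imaginary parts of $W(\zeta_2)v_u$. By (12), the matrix $[w_{y_k}^\top W(\zeta_1)v_{y_l}]_{k,l}$ is entrywise within $1/4$ of the identity. It therefore maps some $\alpha\in\mathbb C^2$ with $|\alpha_k|\le2$ to $(1,-\iota)$. Put $V=\alpha_1v_{y_1}+\alpha_2v_{y_2}$. Finally, choose every $w_{a_j}$ to annihilate the real and imaginary parts of $W(\zeta_1)V$ and $W(\zeta_2)v_u$.

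Set
$$
r=\frac{\min\{1,L\}}P,\qquad \sigma=\frac{\eta r}{2P},\qquad \bar d=\frac\sigma2\sum_{j=2}^M\kappa^{j-1}v_{a_j}.
$$
For $\beta\in\mathbb C$ with $|\beta|\le r$, consider the periodic input
$$
d_t=\operatorname{Re}(\zeta_1^tV)+\operatorname{Re}(\beta\zeta_2^t)v_u+\bar d .
$$
Suppose that the controller receives $d_t$ in place of $\mathcal T(x_t)$. From a suitable initial state, it produces
$$
x_t=\operatorname{Re}(\zeta_1^tW(\zeta_1)V)+\operatorname{Re}(\beta\zeta_2^tW(\zeta_2)v_u)+\bar d .
$$
Along this response, the pair $y=(y_1,y_2)$ takes the values $y(t)=(\cos(2\pi t/P),\sin(2\pi t/P))$. Each $a_j$ has the constant value $\sigma\kappa^{j-1}/2$. Moreover,
$$
u(t)-\operatorname{Re}(\beta\zeta_2^t)=\lambda_t+\operatorname{Re}\big((g(\zeta_2)-1)\beta\zeta_2^t\big), \tag{14}
$$
where $\lambda_t$ is $P$-periodic and independent of $\beta$.

For each $t$, the values of $\beta$ that make (14) smaller than $\sigma$ in modulus form a strip of width at most $r/P$. The $P$ strips cover an area of at most $2r^2$ within the disc $|\beta|\le r$. We can thus fix $\beta$ so that (14) has modulus at least $\sigma$ at all times.

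*Step 3: Closing the loop.* Distinct points $y(t)$ are at least $2/P$ apart in the maximum norm. By McShane's extension theorem, there is a function $\psi:\mathbb R^2\to\mathbb R$, which is $\min\{1,L\}$-Lipschitz in that norm, with $\psi(y(t))=\operatorname{Re}(\beta\zeta_2^t)$. Define
$$
\begin{aligned}
\mathcal T_u&=\psi(y),\\
\mathcal T_{a_2}&=ca_2+\tfrac L2\min\{|u-\psi(y)|,\sigma\},\\
\mathcal T_{a_j}&=ca_j+La_{j-1}\qquad(3\le j\le M),\\
\mathcal T_{y_k}&=\operatorname{clip}\big(\operatorname{Re}(\alpha_k(y_1+\iota y_2)),\ \tfrac L2|a_M|\big),
\end{aligned}
$$
where $\operatorname{clip}(s,b)$ is the projection of $s$ onto $[-b,b]$.

In each layer other than $N$, different nodes read disjoint sets of external nodes, each with Lipschitz constant at most $L$. Both nodes of layer $N$ read $a_M$ with constant $L/2$. Assumption 1 therefore holds in both norms.

Once layer $1$ has settled, $u=\psi(y)$ and the input to $a_2$ vanishes. By the ruler structure, the reduced operators of layers $1,\dots,N-1$ are diagonal in their own variables, with entries $0$ or $c$. Once all these layers have settled, $a_M=0$, so $\mathcal R_N=0$. This proves Assumption 2.

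Now set $\mathcal T(x)=\sum_\nu\mathcal T_\nu v_\nu$, with each $\mathcal T_\nu$ evaluated at the node values of $x$. Reading the node values is nonexpansive, and multiplying by the vectors $v_\nu$ is an isometric right inverse of it. Both assumptions are therefore preserved.

If $L\sigma\kappa^{M-1}/4\ge2$, the clipping is inactive along the response of Step 2, and $\mathcal T(x_t)=d_t$. The closed loop then has a nonconstant periodic trajectory, which is impossible. Thus $L\sigma\kappa^{M-1}<8$. Since $\sigma=\eta\min\{1,L\}/(2P^2)$, we obtain $P^2\ge C^{-1}\kappa^{2^{N-1}}$. The claim follows from $P\le2K\tau$. ∎

### D. Proof of Theorem 3

*Part (i).* Define $V_i=\max\{e_i,\ cE_{i-1}/(3i\ell_i)\}$, so that
$$
\ell_iV_i\le E_i\le(6i/c)\ell_iV_i. \tag{15}
$$
We claim that a round of layer $i$ multiplies $V_i$ by at most $c_i$. For $i=1$, this follows from Assumption 2.

Let $i>1$, and let $R$ be the value of $V_i$ at the start of the round. The $m_{i-1}$ inner rounds leave $e_i$ unchanged. By the induction hypothesis, (15), and (7), they multiply $E_{i-1}$ by at most $c(c_i-c)/(3i\ell_i)$. Thus $E_{i-1}\le(c_i-c)R$ just before layer $i$ is updated. Since $\ell_j^2\le\ell_i$ for $j<i$, inequality (2) shows that after the update
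$$
e_i\le c_iR,\qquad E_{i-1}\le R+3(i-1)\ell_iR\le3i\ell_iR .
$$
This proves the claim.

We have $c_{i+1}-c\ge c\,2^{-i-1}\log(1/c)$, so (7) gives
$$
m_i\le2^i\frac{\log\bar\kappa}{\log(1/c)}+O(i).
$$
A round of layer $N$ has at most $\prod_{i<N}(m_i+1)$ iterations. This is at most $CQ_N(\bar\kappa)$, because $\sum_i i2^{-i}<\infty$.

After $k$ such rounds, $E_N\le(6N/c)c^{k/2}E_N(x_0)$. By (2), the error within a round exceeds its initial value by at most a factor independent of $k$. This proves the bound on the time constant.

Finally, let $s=\|\mathcal S(x_0)\|/\mu$. At $x_0$, inequality (10) gives $e_i\le s+E_{i-1}$, and hence $E_i+s\le(1+\ell_i)(E_{i-1}+s)$. Thus $E_N(x_0)\le2^N\bar\kappa^{2^N}s$, and $O(2^N+\log(1/\varepsilon))$ rounds suffice.

*Part (ii): A long chain.* We construct chains of nodes of the form
$$
\mathcal T_{a_j}=s_ja_j+\gamma_ja_{j-1},\qquad s_j\in\{0,c\},\quad\gamma_j>0 .
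$$
Let $\mathsf B_0$ be empty. Given $\mathsf B_{i-1}$, define $\mathsf B_i(m)$ as the concatenation of:

1. a copy of $\mathsf A_{i-1}$;
2. a node of layer $i$ with $s_j=0$ and $\gamma_j=L$;
3. $m$ *links*, each formed by a copy of $\mathsf B_{i-1}$ and then a node of layer $i$ with $s_j=0$, whose $\gamma_j$ makes the static gain of the link equal to $c$;
4. a second copy of $\mathsf A_{i-1}$.

The static gain of $\mathsf B_i(m)$ is $L\kappa^{2^i-2}c^m$. Let $k_i$ be the largest integer with $L^2\kappa^{2^i-2}c^{k_i}\ge1$. Put $\mathsf B_i=\mathsf B_i(k_i)$ if $k_i\ge1$, and let $\mathsf B_i$ be empty otherwise. This choice ensures $\gamma_j\le L$ on every edge between different layers, which gives Assumption 1.

In $\mathsf B_N(m)$, every maximal run of nodes in layers $1,\dots,i$ is a copy of $\mathsf A_i$ or of some $\mathsf B_i(\cdot)$. In the first case, layer $i$ has one node, with self-gain $c$. In the second case, its reduced operator is a shift with weights $c$. Assumption 2 follows.

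Take the constant input $a_0=1$, and let $m\ge1$ be the largest integer with $\kappa^{2^N-2}c^m>2\varepsilon$. The integers $k_i$ are nondecreasing and equal $2^i\log\kappa/\log(1/c)+O(1)$. The number $M$ of nodes of $\mathsf B_N(m)$ therefore satisfies
$$
M\ge m\prod_{i<N}\max\{1,k_i\}\ge C^{-1}Q_N(\kappa)\big(2^N+\log(1/\varepsilon)\big). \tag{16}
$$

*Part (ii): Hiding the chain.* Let $\eta=1/(4M^2)$. For large $d$, there is a random unit vector $v\in\mathbb R^d$ with an associated function $\phi$ that is nonnegative, positively homogeneous, and $1$-Lipschitz, such that
$$
1-\eta\le\phi(v)\le1,\qquad \mathbb P(\phi(z)>0)\le\eta\quad\text{for every fixed }z .
$$
In the maximum norm, take $v$ uniform on $\{\pm1\}^d$ and $\phi(z)=(\min_kv_kz_k)_+$. The probability is then at most $2^{-d}$. In the Euclidean norm, take $v$ uniform on the sphere and
$$
\phi(z)=\frac{(v^\top z-\frac\eta2\|z\|)_+}{1+\eta/2}.
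$$
Chebyshev's inequality bounds the probability by $4/(d\eta^2)$.

Draw independent pairs $(v_j,\phi_j)$, $j=1,\dots,M$. Replace node $j$ by a block $x_{[j]}\in\mathbb R^d$, with
$$
\mathcal T_{[j]}(x)=s_jx_{[j]}+\gamma_j\,\phi_{j-1}(x_{[j-1]})\,v_j,\qquad\phi_0\equiv1 .
$$
No edge gain or static gain increases, so this is again a hierarchy. With $x_0=0$, we have $\|\mathcal S(x_0)\|=L$ and
$$
\phi_M(x_{\star[M]})\ge(1-\eta)^ML\kappa^{2^N-2}c^m>\varepsilon L. \tag{17}
$$

Suppose that an algorithm makes fewer than $M$ evaluations, and regard its output as one more query. Consider a modified run in which the $k$-th query is answered with $\phi_j$ replaced by zero for all $j\ge k$. In this run, the $k$-th query depends only on $v_1,\dots,v_{k-1}$ and the random seed.

By a union bound, with probability at least $1-M^2\eta=3/4$, the function $\phi_j$ vanishes at block $j$ of the $k$-th query for all $j\ge k$ and all $k$. On this event, the modified run equals the true run and $\phi_M$ vanishes at the output. By (17), the output is not an $\varepsilon$-solution. Averaging gives a fixed hierarchy on which the failure probability is at least $3/4$. Together with (16), this proves (ii). ∎

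### E. Proof of Theorem 4

Let $q=2^{-N}$, $\mu'=q\mu$, and $\ell'=\bar\kappa/\mu'$. Apply (2) with $b=b_t$ and raise both sides to the power $q$. The map $s\mapsto s^q$ is subadditive, $(1-\mu b_i)^q\le1-\mu'b_i$, and $\ell_j^q\le\bar\kappa=\mu'\ell'$.

Since $b_t$ is binary and independent of $x_t$, the numbers $f_i(t)=\mathbb E[e_i(x_t)^q]$ satisfy
$$
f_i(t+1)\le(1-\mu'\delta_i)f_i(t)+\mu'\delta_i\sum_{j<i}\ell'f_j(t)+\ell'\sum_{j>i}\delta_j\Big(2f_j(t)+\sum_{k<j}\ell'f_k(t)\Big).
$$
The assumed ratio equals $60\ell'^2/\mu'$. Lemma 2, applied with $\mu'$ and $\ell'$, therefore gives $f_i(t)\le De^{-q\mu\delta_Nt/4}$ for some $D$ independent of $t$.

For every $\theta>0$, Markov's inequality yields
$$
\mathbb P\big(e_i(x_t)>e^{(\theta-\mu\delta_N/4)t}\big)\le De^{-q\theta t}.
$$
The Borel–Cantelli lemma and Lemma 1 prove (i).

For a linear hierarchy, $\mathbb E[x_t]$ follows (1). Convergence in mean implies $\mathbb E[x_t]\to x_\star$, so (ii) follows from Theorem 1(ii). ∎
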